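\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, left=2cm, right=2cm, top=2cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\TA}{\mathcal{T}(\mathcal{A})}
\newcommand{\TdA}{\mathcal{T}_{\delta}(\mathcal{A})}

\title{A short convergence proof for Hermite kernel surrogates\\ of the value function in optimal feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Feedback laws for infinite horizon optimal control problems can be obtained from a Hermite kernel interpolant of the value function, trained on greedily selected optimal trajectories. Ehring and Haasdonk proved two estimates for this method. Both hold on finite time intervals and are linear in the two stopping tolerances. The first bounds the error of the interpolant and its gradient along optimal trajectories. The second bounds, for small tolerances, the distance between the surrogate controlled and the optimal trajectory. We give a shorter proof of both under the same hypotheses: control-affine $C^1$ dynamics, exact data along complete trajectories, and a radially unbounded value function that lies in the reproducing kernel Hilbert space of a $C^4$ kernel, with values and gradients reproduced. The regularity is required on the set swept by the optimal trajectories for the first estimate, and on a neighborhood of it for the second. The proof compares both closed loops with one stored trajectory, so that a single Gr\"onwall argument yields both estimates. It needs neither Kirszbraun's extension theorem nor an auxiliary dynamical system.
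\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} optimal feedback control, Hermite interpolation, kernel methods, convergence analysis}

\section{Introduction}
A controller that is learned from finitely many trajectories will be run from initial states that it has never seen. One therefore wants to know how close to optimal it stays. We consider this question for the optimal control problem (OCP)
\begin{gather}
\min_{\mathbf{u}\text{ measurable}} \int_0^{\infty} r(\mathbf{x}(t)) + \mathbf{u}(t)^{\top}R\, \mathbf{u}(t) \,\mathrm{d}t \label{eq:cost}\\
\text{subject to } \dot{\mathbf{x}}(t) = f(\mathbf{x}(t))+g(\mathbf{x}(t))\mathbf{u}(t) \text{ and } \mathbf{x}(0) = x_0 \in \mathbb{R}^N, \label{eq:ode}
\end{gather}
where bold letters stand for functions of time. The control takes values in $\mathbb{R}^M$, the matrix $R$ is symmetric positive definite, $f(0)=0$, and the continuous function $r\geq 0$ vanishes exactly at the origin. The initial states range over a non-empty compact set $\mathcal{A}$, and each of them is assumed to admit an optimal process $(\mathbf{x}^*,\mathbf{u}^*)$.

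An open-loop solution of \eqref{eq:cost}--\eqref{eq:ode} serves one initial state. A closed-loop solution serves all of them, but it requires the gradient of the value function (VF). The VF can be computed from the Hamilton--Jacobi--Bellman equation, for example by semi-Lagrangian schemes \cite{FF} or by policy iteration with a polynomial \cite{KK} or kernel \cite{EAH} ansatz. Data-driven methods instead fit a surrogate to many open-loop solutions. Sparse grids \cite{KW}, neural networks \cite{NGK1} and sparse polynomials \cite{AKK,GA} have been used for this purpose.

The analysis of such surrogates usually rests on perturbation arguments. In \cite{NGK2}, the learned closed loop is treated as a perturbation of the optimal one. In \cite{KVW}, tubes of stabilized initial states are constructed around training trajectories. In discrete-time imitation learning, \cite{PZTM} regards the policy error as an input disturbance and expands it around an expert trajectory, assuming incremental stability of the expert.

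The present note concerns the Hermite kernel method of Ehring and Haasdonk \cite{EH}. It has two tolerances: $\epsilon_d$ for the distance from the initial states to the data, and $\epsilon_f$ for the error on the data. Theorems 5 and 6 of \cite{EH} bound the error of the surrogate and of the resulting trajectories by $O(\epsilon_d+\epsilon_f)$ on finite time intervals. They assume that the VF belongs to the reproducing kernel Hilbert space (RKHS) of a $C^4$ kernel. The second theorem needs this on a slightly larger domain and also needs small tolerances. The only proof known to us is the original one. It obtains the first theorem from a Lipschitz bound for the interpolants and a Gr\"onwall argument. For the second, it bounds the Lipschitz constants of all surrogate vector fields uniformly, extends these fields to $\mathbb{R}^N$ by Kirszbraun's theorem, and solves an auxiliary system. It then inserts the first theorem into another Gr\"onwall argument and identifies the auxiliary solution with the actual one.

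We reprove both theorems with two changes. First, we estimate only the residual between the VF and its surrogate, which reduces the kernel theory to one inequality. Second, we measure the surrogate controlled trajectory against a \emph{stored} trajectory, on which the residual is small by construction. The two theorems then follow from two cases of one comparison lemma. From \cite{EH} we keep the choice of the stored trajectory, and the idea of obtaining Lipschitz bounds from the RKHS norm and a second difference of the kernel. The comparison lemma is a variant of the classical perturbation estimate for differential equations \cite[Section I.10]{HNW}, and the disturbance viewpoint is that of \cite{NGK2,PZTM}. The contribution is the shorter argument, not the estimates themselves.

Section 2 fixes the control setting and Section 3 the surrogate. Section 4 contains the proofs, and Section 5 concludes.

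\section{Background on optimal control}
\subsection*{The optimal closed loop}
The VF $v(x_0)$ is the optimal cost in \eqref{eq:cost}--\eqref{eq:ode}. Let $\TA$ be the closure of the set of all states $\mathbf{x}^*(t;x_0)$ with $t\geq0$ and $x_0\in\mathcal{A}$. For $f$, $g$ and the kernel, smoothness on a compact set means smoothness on some open neighborhood of it. As in \cite{EH}, the following is assumed throughout.

\begin{assumption}\label{ass:vf}
The VF satisfies $v\in C^1(\TA)$, and $v(x)\to\infty$ as $\norm{x}_2\to\infty$.
\end{assumption}

\noindent Since $v$ is bounded on $\mathcal{A}$ and does not increase along optimal trajectories, $\TA$ is compact. It contains the origin, because a trajectory of finite cost forces $\min_{\TA}r=0$. A differentiable function $w$ induces the feedback $-\frac12R^{-1}g^{\top}\nabla w$, and hence the closed-loop vector field
\[
h_w(x):=f(x)+G(x)\nabla w(x),\qquad G(x):=-\tfrac12\, g(x)R^{-1}g(x)^{\top}.
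\]
It is classical that optimal trajectories solve $\dot{\mathbf{x}}^*=h_v(\mathbf{x}^*)$; see \cite[Chapter III]{BC}. Indeed, differentiating Bellman's principle shows that $\nabla v(x)^{\top}(f(x)+g(x)u)+r(x)+u^{\top}Ru$ is non-negative for $x\in\TA$, $u\in\mathbb{R}^M$, and vanishes almost everywhere along an optimal process. Thus $\mathbf{u}^*$ is its minimizer in $u$, which is the feedback induced by $v$. Moreover, $v\geq 0=v(0)$ gives $\nabla v(0)=0$ and so $h_v(0)=0$.

We use two standard facts on differential equations \cite[Chapter 2]{T}.
\begin{itemize}
\item \emph{Gr\"onwall's inequality.} If $\mathbf{d}$ is continuous and $\mathbf{d}(t)\leq \mathbf{a}(t)+\lambda\int_0^t\mathbf{d}(\sigma)\,\mathrm{d}\sigma$ on $[0,\tau]$, with $\mathbf{a}$ non-decreasing and $\lambda\geq0$, then $\mathbf{d}(t)\leq\mathbf{a}(t)e^{\lambda t}$ on $[0,\tau]$.
\item \emph{Maximal solutions.} A Lipschitz vector field on an open set $U$ has a unique maximal solution $[0,t_+)\to U$ for each initial state in $U$. If $t_+<\infty$, this solution is not contained in any compact subset of $U$.
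\end{itemize}

\subsection*{Open-loop data}
The \emph{greedy exploration} \cite[Algorithm 1]{EH} starts from $\mathcal{D}=\{0\}$. In each pass it selects a point of $\mathcal{A}$ at maximal distance from $\mathcal{D}$ and adds the complete optimal trajectory of that point to $\mathcal{D}$, recording $v$ and $\nabla v$ along it. It stops once the maximal distance is at most $\epsilon_d$. After termination, $\mathcal{D}\subset\TA$ has the following property:
\begin{equation}\label{eq:data}
\text{for each } x_0\in\mathcal{A} \text{ there is } \mathbf{y}:[0,\infty)\to\mathcal{D} \text{ with } \dot{\mathbf{y}}=h_v(\mathbf{y}) \text{ and } \norm{x_0-\mathbf{y}(0)}_2\leq\epsilon_d .
\end{equation}
To see this, take a data point nearest to $x_0$. If it lies on a stored trajectory, let $\mathbf{y}$ be the remainder of that trajectory. Otherwise it is the origin, and $\mathbf{y}\equiv0$ works.

\section{On the Hermite kernel surrogate}
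\subsection*{Interpolation of values and gradients}
Let $k$ be a positive definite kernel on a set $\Omega\supset\TA$, with RKHS $\mathcal{H}_k(\Omega)$, inner product $\langle\cdot,\cdot\rangle_k$ and norm $\norm{\cdot}_k$. We write $\partial_{1,i}$ and $\partial_{2,i}$ for the $i$-th partial derivative in the first and second argument of $k$. The index $i=0$ means that no derivative is taken. Hermite interpolation rests on the reproducing property
\begin{equation}\label{eq:repro}
\psi_i(x):=\partial_{1,i}k(x,\cdot\,)\in\mathcal{H}_k(\Omega),\qquad
\partial_i w(x)=\langle w,\psi_i(x)\rangle_k
\end{equation}
for $w\in\mathcal{H}_k(\Omega)$, $x\in\Omega$ and $i=0,\dots,N$. For open $\Omega$ and $k\in C^2(\Omega\times\Omega)$, this is \cite[Theorem 10.45]{W}. It carries over by continuity to compact sets that are the closure of their interior. On thinner sets the values of $w$ need not determine its gradient, so \eqref{eq:repro} has to be read as part of the hypothesis $v\in\mathcal{H}_k(\Omega)$. This is how it is used in \cite[Sections 3 and 4]{EH}, and we do the same. It holds, for instance, if the RKHS is formed over an open set containing $\Omega$.

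For a finite set $X_n\subset\mathcal{D}$ of centers, the Hermite interpolant $s_v^n$ is the linear combination of the $\psi_i(x)$, $x\in X_n$, $0\leq i\leq N$, that has the same values and gradients as $v$ on $X_n$. We denote its residual and its pointwise error by
\[
q:=v-s_v^n,\qquad E(x):=|q(x)|+\norm{\nabla q(x)}_2 .
\]
By \eqref{eq:repro}, $q$ is orthogonal to all these $\psi_i(x)$ and therefore to $s_v^n$. Pythagoras' theorem gives
\begin{equation}\label{eq:pyth}
\norm{q}_k\leq\norm{v}_k .
\end{equation}

\subsection*{Greedy selection of the centers}
The \emph{greedy interpolation} \cite[Algorithm 2]{EH} starts with no centers and the surrogate $0$. As long as $E$ exceeds $\epsilon_f$ somewhere on $\mathcal{D}$, it adds a maximizer of $E$ over $\mathcal{D}$ to the centers and interpolates again. After termination,
\begin{equation}\label{eq:train}
E(y)\leq\epsilon_f\quad\text{for all } y\in\mathcal{D}.
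\end{equation}

\section{Two convergence results from one comparison}
In this section both algorithms are supposed to have terminated, so that \eqref{eq:data} and \eqref{eq:train} hold. The next assumption collects the remaining hypotheses of \cite[Theorems 5 and 6]{EH}.

\begin{assumption}\label{ass:k}
The set $\Omega\supset\TA$ is compact, $f,g\in C^1(\Omega)$, $k\in C^4(\conv(\Omega)\times\conv(\Omega))$ is a strictly positive definite kernel, and $v\in\mathcal{H}_k(\Omega)$ in the sense of \eqref{eq:repro}.
\end{assumption}

\begin{lemma}\label{lem:kernel}
Under Assumption \ref{ass:k}, there is a constant $c$, depending only on $k$ and $\Omega$, such that
\[
|w(x)-w(y)|+\norm{\nabla w(x)-\nabla w(y)}_2\leq c\norm{w}_k\norm{x-y}_2
\qquad\text{for all } w\in\mathcal{H}_k(\Omega),\ x,y\in\Omega .
\]
\end{lemma}
\begin{proof}
The function $\kappa:=\sum_{i=0}^N\partial_{1,i}\partial_{2,i}k$ is $C^2$ on $\conv(\Omega)\times\conv(\Omega)$, and \eqref{eq:repro} gives $\kappa(x,y)=\sum_{i=0}^N\langle\psi_i(x),\psi_i(y)\rangle_k$ for $x,y\in\Omega$. By \eqref{eq:repro} and the Cauchy--Schwarz inequality, the square of the left-hand side is at most $2\norm{w}_k^2$ times
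\begin{align*}
\sum_{i=0}^N\norm{\psi_i(x)-\psi_i(y)}_k^2
&=\kappa(x,x)-\kappa(x,y)-\kappa(y,x)+\kappa(y,y)\\
&=\int_0^1\!\!\int_0^1 (x-y)^{\top}\,\nabla_1\nabla_2^{\top}\kappa(z_\sigma,z_\tau)\,(x-y)\,\mathrm{d}\sigma\,\mathrm{d}\tau ,
\end{align*}
where $z_\sigma:=y+\sigma(x-y)$. So we may take $c^2=2\max\norm{\nabla_1\nabla_2^{\top}\kappa}_2$, with the maximum over the compact set $\conv(\Omega)\times\conv(\Omega)$.
\end{proof}

\noindent In particular, $h_w$ is Lipschitz continuous on $\Omega$ for each $w\in\mathcal{H}_k(\Omega)$, since $f$, $G$ and $\nabla w$ are bounded and Lipschitz there. We fix a Lipschitz constant $L>0$ of $h_v$ on $\Omega$ and positive numbers
\[
\gamma\geq\max_{x\in\Omega}\norm{G(x)}_2,\qquad \Lambda\geq c\norm{v}_k .
\]
None of $L$, $\gamma$, $\Lambda$ depends on the data, the tolerances or the surrogate. Lemma \ref{lem:kernel} with $w=q$, together with \eqref{eq:pyth} and \eqref{eq:train}, yields the key inequality
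\begin{equation}\label{eq:key}
E(x)\leq\epsilon_f+\Lambda\norm{x-y}_2\qquad\text{for all } x\in\Omega,\ y\in\mathcal{D}.
\end{equation}
The optimal and the surrogate closed loop are the cases $\theta=0$ and $\theta=1$ of the system
\begin{equation}\label{eq:theta}
\dot{\mathbf{x}}=h_v(\mathbf{x})-\theta\,G(\mathbf{x})\nabla q(\mathbf{x}),\qquad \mathbf{x}(0)=x_0 .
\end{equation}
Both can therefore be compared with the stored trajectory at once.

\begin{lemma}\label{lem:compare}
Let Assumption \ref{ass:k} hold, let $x_0\in\mathcal{A}$, and let $\mathbf{y}$ be as in \eqref{eq:data}. For $\theta\in\{0,1\}$, every solution $\mathbf{x}:[0,\tau]\to\Omega$ of \eqref{eq:theta} satisfies
\[
\norm{\mathbf{x}(t)-\mathbf{y}(t)}_2\leq(\epsilon_d+\theta\gamma t\,\epsilon_f)\,e^{(L+\theta\gamma\Lambda)t}\qquad\text{for all } t\in[0,\tau].
\]
\end{lemma}
\begin{proof}
Put $\mathbf{d}:=\norm{\mathbf{x}-\mathbf{y}}_2$. Since $\mathbf{y}$ stays in $\mathcal{D}$, inequality \eqref{eq:key} gives
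\[
\norm{\dot{\mathbf{x}}-\dot{\mathbf{y}}}_2\leq\norm{h_v(\mathbf{x})-h_v(\mathbf{y})}_2+\theta\gamma E(\mathbf{x})\leq L\,\mathbf{d}+\theta\gamma(\epsilon_f+\Lambda\mathbf{d}).
\]
Hence $\mathbf{d}(t)\leq\epsilon_d+\theta\gamma t\,\epsilon_f+(L+\theta\gamma\Lambda)\int_0^t\mathbf{d}(\sigma)\,\mathrm{d}\sigma$, and Gr\"onwall's inequality applies.
\end{proof}

\noindent We first obtain the convergence of the surrogate and its gradient.

\begin{theorem}[{\cite[Theorem 5]{EH}}]\label{thm:vf}
Let Assumptions \ref{ass:vf} and \ref{ass:k} hold with $\Omega=\TA$, and let both algorithms have terminated. For $T>0$ put $C_T:=\Lambda e^{LT}$, which is independent of $\epsilon_d$, $\epsilon_f$ and $s_v^n$. Then, for all $(t,x_0)\in[0,T]\times\mathcal{A}$,
\[
\left|v(\mathbf{x}^*(t;x_0))-s_v^n(\mathbf{x}^*(t;x_0))\right|+\norm{\nabla v(\mathbf{x}^*(t;x_0))-\nabla s_v^n(\mathbf{x}^*(t;x_0))}_2\leq\epsilon_d\,C_T+\epsilon_f .
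\]
\end{theorem}
\begin{proof}
The optimal trajectory stays in $\Omega$, so Lemma \ref{lem:compare} with $\theta=0$ gives $\norm{\mathbf{x}^*(t;x_0)-\mathbf{y}(t)}_2\leq\epsilon_de^{LT}$. Insert this into \eqref{eq:key}.
\end{proof}

\noindent The surrogate controlled trajectory $\mathbf{x}_s(\,\cdot\,;x_0)$ is the solution of $\dot{\mathbf{x}}_s=h_{s_v^n}(\mathbf{x}_s)$ with initial state $x_0$. It may leave $\TA$, so the second result is stated on $\TdA:=\{x \mid \dist(x,\TA)\leq\delta\}$.

\begin{theorem}[{\cite[Theorem 6]{EH}}]\label{thm:traj}
Let Assumptions \ref{ass:vf} and \ref{ass:k} hold with $\Omega=\TdA$ for some $\delta>0$, and let both algorithms have terminated. For $T>0$ put
\[
\overline{C}_T:=2e^{(L+\gamma\Lambda)T},\qquad \tilde{C}_T:=\gamma T e^{(L+\gamma\Lambda)T},
\]
which are independent of $\epsilon_d$, $\epsilon_f$ and $s_v^n$. If $\epsilon_d\,\overline{C}_T+\epsilon_f\,\tilde{C}_T<\delta$, then for every $x_0\in\mathcal{A}$ the trajectory $\mathbf{x}_s(\,\cdot\,;x_0)$ exists and is unique on $[0,T]$, and
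\[
\norm{\mathbf{x}^*(t;x_0)-\mathbf{x}_s(t;x_0)}_2\leq\epsilon_d\,\overline{C}_T+\epsilon_f\,\tilde{C}_T\qquad\text{for all } t\in[0,T].
\]
\end{theorem}
\begin{proof}
Fix $x_0\in\mathcal{A}$ and $\mathbf{y}$ as in \eqref{eq:data}. The field $h_{s_v^n}$ is Lipschitz on the open set $U:=\{x\mid\dist(x,\TA)<\delta\}\subset\Omega$. Let $\mathbf{x}_s:[0,t_+)\to U$ be its maximal solution starting at $x_0$. Lemma \ref{lem:compare} with $\theta=1$ gives
\[
\norm{\mathbf{x}_s(t)-\mathbf{y}(t)}_2\leq b:=(\epsilon_d+\gamma T\epsilon_f)\,e^{(L+\gamma\Lambda)T}<\delta\qquad\text{for } t\in[0,T]\cap[0,t_+).
\]
As $\mathbf{y}(t)\in\TA$, these states lie in the compact subset $\{x\mid\dist(x,\TA)\leq b\}$ of $U$. Hence $t_+>T$. Lemma \ref{lem:compare} with $\theta=0$ and the triangle inequality now give, for $t\in[0,T]$,
\[
\norm{\mathbf{x}^*(t;x_0)-\mathbf{x}_s(t)}_2\leq\epsilon_de^{LT}+b\leq\epsilon_d\,\overline{C}_T+\epsilon_f\,\tilde{C}_T. \qedhere
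\]
\end{proof}

\section{Conclusion}
Both convergence theorems of \cite{EH} follow from the residual bound \eqref{eq:key} and one comparison with a stored trajectory. The trajectory estimate no longer passes through the estimate for the VF. Lemma \ref{lem:compare} only involves the Lipschitz constant of the optimal vector field, so the surrogate vector fields need no uniform Lipschitz constant and no extension. Interpolation enters only through \eqref{eq:pyth}. Consequently, the same proof covers any surrogate $s\in\mathcal{H}_k(\Omega)$ with error at most $\epsilon_f$ on $\mathcal{D}$, provided that $\Lambda\geq c\norm{v-s}_k$.

The scope is that of the original theorems. The constants grow exponentially with $T$, the data are exact and consist of complete trajectories, and the structured surrogate of \cite{EH} is not treated. Since the algorithms are unchanged, we refer to \cite[Section 5]{EH} for numerical experiments.

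\begin{thebibliography}{99}
\small
\bibitem{AKK} B.~Azmi, D.~Kalise, and K.~Kunisch. Optimal feedback law recovery by gradient-augmented sparse polynomial regression. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{BC} M.~Bardi and I.~Capuzzo-Dolcetta. \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}. Birkh\"auser, 1997.
\bibitem{EAH} T.~Ehring, B.~Azmi, and B.~Haasdonk. Recovery of the optimal control value function in reproducing kernel Hilbert spaces from verification conditions. arXiv:2512.07477, 2025.
\bibitem{EH} T.~Ehring and B.~Haasdonk. Hermite kernel surrogates for the value function of high-dimensional nonlinear optimal control problems. \emph{Adv. Comput. Math.}, 50, 2024. Numbering and descriptions of proofs refer to the preprint arXiv:2305.06122, May 2023.
\bibitem{FF} M.~Falcone and R.~Ferretti. \emph{Semi-Lagrangian Approximation Schemes for Linear and Hamilton--Jacobi Equations}. SIAM, 2013.
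\bibitem{GA} M.~G\'omez-Aedo, B.~Azmi, Y.~Huang, D.~Kalise, and K.~Kunisch. Hessian-augmented supervised learning for Hamilton--Jacobi--Bellman PDEs. arXiv:2606.23827, 2026.
\bibitem{HNW} E.~Hairer, S.~P.~N{\o}rsett, and G.~Wanner. \emph{Solving Ordinary Differential Equations I}. Springer, second edition, 1993.
\bibitem{KK} D.~Kalise and K.~Kunisch. Polynomial approximation of high-dimensional Hamilton--Jacobi--Bellman equations and applications to feedback control of semilinear parabolic PDEs. \emph{SIAM J. Sci. Comput.}, 40, 2018.
\bibitem{KW} W.~Kang and L.~C.~Wilcox. Mitigating the curse of dimensionality: sparse grid characteristics method for optimal feedback control and HJB equations. \emph{Comput. Optim. Appl.}, 68, 2017.
\bibitem{KVW} K.~Kunisch, D.~V\'asquez-Varas, and D.~Walter. Learning optimal feedback operators and their polynomial approximation. arXiv:2208.14120, 2022.
\bibitem{NGK1} T.~Nakamura-Zimmerer, Q.~Gong, and W.~Kang. Adaptive deep learning for high-dimensional Hamilton--Jacobi--Bellman equations. \emph{SIAM J. Sci. Comput.}, 43, 2021.
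\bibitem{NGK2} T.~Nakamura-Zimmerer, Q.~Gong, and W.~Kang. Neural network optimal feedback control with enhanced closed loop stability. arXiv:2109.07466, 2021.
\bibitem{PZTM} D.~Pfrommer, T.~T.~C.~K.~Zhang, S.~Tu, and N.~Matni. TaSIL: Taylor series imitation learning. arXiv:2205.14812, 2022.
\bibitem{T} G.~Teschl. \emph{Ordinary Differential Equations and Dynamical Systems}. American Mathematical Society, 2012.
\bibitem{W} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.
\end{thebibliography}

\end{document}
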